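\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\kA}{\mathbf{k}_{\mathbf{A}-}}
\newcommand{\kC}{\mathbf{k}_{\mathbf{C1}}}
\newcommand{\kCm}{\mathbf{k}_{\mathbf{C2}-}}
\newcommand{\kCp}{\mathbf{k}_{\mathbf{C2}+}}

\title{An Exchange Proof for Continuous Equality Knapsack\\ with Probit-Style Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Fravel, Hildebrand, and Travis. When a fixed budget is divided among identical convex--concave functions that are antisymmetric about their inflection point, one of at most three explicit allocations is optimal. An exchange argument shows that some optimal solution either gives equal shares to all the variables it uses or fills the variables one at a time. The theorem then follows from the unimodality of the average return. The proof uses only single-variable calculus and the existence of a maximizer. It also covers objectives whose tangent point falls outside the domain.
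\end{abstract}

\section{Introduction}

We revisit the following allocation problem of Fravel, Hildebrand, and Travis~\cite{FHT}.

\begin{definition}
For $f\colon[0,1]\to\mathbb{R}$, a positive integer $n$, and a budget $M\in[0,n]$, the Symmetric Nonlinear Continuous Knapsack problem is
\begin{equation}\label{SNK}\tag{SNK}
\max\left\{F(\x)=\sum_{i=1}^n f(x_i)\ :\ \sum_{i=1}^n x_i=M,\ \x\in[0,1]^n\right\}.
\end{equation}
\end{definition}

The standing assumptions of~\cite[Section 1]{FHT} are in force throughout. The function $f$ is twice differentiable and, for some $c\in(0,1)$, it is strictly convex on $[0,c)$, strictly concave on $(c,1]$, and antisymmetric about $c$:
\[
f(c-t)+f(c+t)=2f(c)\qquad\text{whenever } c\pm t\in[0,1].
\]
We do not require $f$ to be monotone. The motivating example in~\cite{FHT} is a normal distribution function, which models the chance of winning a legislative district. Adding a constant to $f$ does not affect the optimal solutions, so we take $f(0)=0$.

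\paragraph{Prior work}
Theorem~11 of~\cite{FHT} lists at most three candidates for an optimal solution of \eqref{SNK}. The problem can therefore be solved in a constant number of operations once a tangent point $d_0$ of $f$ has been computed. The proof given there is the only one we know. It uses the KKT conditions to reduce \eqref{SNK} to a mixed integer program in four variables, and uses them again to list the stationary points of the relaxation of that program. These points are then ranked and rounded by means of two partial derivatives and a second tangent point $d_1$. As discussed in~\cite{FHT}, A\u{g}ral\i{} and Geunes~\cite{AG} had earlier given a polynomial time algorithm for identical sigmoid functions, and Srivastava and Bullo~\cite{SB} a linear time algorithm.

Our tools are familiar ones. Moving two variables together or apart is the smoothing technique behind the ``$n-1$ equal value'' principle for functions with one inflection point; see Chen~\cite{Chen}. Ginsberg~\cite{Ginsberg} and Bobtcheff, Gollier, and Zeckhauser~\cite{BGZ} study allocation under convex--concave returns. We recall from this line of work the rule for two uncapped projects with the same antisymmetric return: concentrate a budget below $2c$, and split a larger one evenly. Equivalence~\eqref{eq:pair} below is the differential form of that rule. Pairs with sum exactly $2c$ are also moved apart in~\cite[Lemma 2]{FHT}. Finally, the role of the point of greatest average return is classical (see, e.g., \cite{FW,Ginsberg}), and we locate it with the auxiliary function of~\cite[Lemma 5]{FHT}, up to sign.

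\paragraph{Contributions and outline}
Our contribution is a direct and self-contained proof of~\cite[Theorem 11]{FHT}, which appears here as Theorem~\ref{thm:main}. The simplification comes from comparing the \emph{smallest positive} entry of an optimal solution with the \emph{largest} entry. If they differ, their sum is at most $2c$. The smallest positive entry can then be moved away from any other positive entry without loss.

Section~\ref{sec:structure} uses this observation to reduce the problem to equal splits and a single greedy solution. Section~\ref{sec:k} compares these through the function $f(y)/y$. We need neither KKT analysis, and we make no use of $d_1$ or of the four-variable relaxation.

\section{Structure of Optimal Solutions}\label{sec:structure}

The derivative $f'$ strictly increases on $[0,c]$, strictly decreases on $[c,1]$, and satisfies $f'(c-t)=f'(c+t)$ whenever both sides are defined. Hence $f'(x)$ is a strictly decreasing function of $|x-c|$. For $u<v$, we have $|u-c|\ge|v-c|$ exactly when the midpoint of $u$ and $v$ is at most $c$. Therefore
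\begin{equation}\label{eq:pair}
f'(u)\le f'(v)\quad\Longleftrightarrow\quad u+v\le 2c\qquad\qquad(0\le u<v\le1).
\end{equation}
Call an entry of $\x$ \emph{fractional} if it lies in $(0,1)$.

\begin{lemma}\label{lem:structure}
Suppose that $M>0$. Then \eqref{SNK} has an optimal solution in which either
\begin{enumerate}[(a)]
\item all positive entries are equal, or
\item exactly one entry $u$ is fractional, and $f'(u)\le f'(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Optimal solutions exist by compactness. Choose one with the fewest fractional entries. Let $u$ be its smallest positive entry and $v$ its largest entry. If $u=v$, then (a) holds, so suppose that $u<v$. In particular, $u$ is fractional. Replacing $(u,v)$ by $(u+t,v-t)$ is feasible for small $t>0$, so optimality gives $f'(u)\le f'(v)$. By \eqref{eq:pair}, $u+v\le2c$.

Suppose that another coordinate has a fractional value $w$. Then $u\le w\le v$. For $0<t\le\tau:=\min(u,1-w)$, the points $u-t<w+t$ lie in $[0,1]$ and have sum at most $2c$. By \eqref{eq:pair},
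\[
\tfrac{d}{dt}\bigl(f(u-t)+f(w+t)\bigr)=f'(w+t)-f'(u-t)\ge0.
\]
Replacing $(u,w)$ by $(u-\tau,w+\tau)$ thus gives an optimal solution with fewer fractional entries, a contradiction. So $u$ is the only fractional entry. It follows that $v=1$, and (b) holds.
\end{proof}

\section{Solving the $k$-space model}\label{sec:k}

Following~\cite{FHT}, we write $\mathbf{k}=(k_0,k_1,k_y,y)$ for a vector with $k_0$ entries equal to $0$, $k_1$ entries equal to $1$, and $k_y$ entries equal to $y$, in any order.

\begin{definition}
The $k$-space model ($k$-SNK) is the restriction of \eqref{SNK} to such vectors. It maximizes $k_0f(0)+k_1f(1)+k_yf(y)$ subject to
\[
k_0+k_1+k_y=n,\qquad k_1+yk_y=M,\qquad k_0,k_1,k_y\in\mathbb{Z}_{\ge0},\qquad y\in(0,1).
\]
\end{definition}

When $k_y=0$, the value of $y$ is ignored. When a formula below gives $y=1$, those $k_y$ entries are counted in $k_1$.

\subsection{Equal Splits}

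Let $h(y)=f(y)/y$ be the average return at $y\in(0,1]$. The tangent to $f$ at $y$ passes through $(0,f(0))$ exactly when $f'(y)=h(y)$, and this condition defines $d_0$ in~\cite{FHT}.

\begin{lemma}\label{lem:average}
The equation $f'(y)=h(y)$ has at most one root $d_0$ in $(0,1]$. Set $d=d_0$ if this root exists, and $d=1$ otherwise. Then $d>c$, and
\[
f'>h\ \text{ on }(0,d),\qquad f'<h\ \text{ on }(d,1].
\]
Moreover, $h$ strictly increases on $(0,d]$ and strictly decreases on $[d,1]$.
\end{lemma}

\begin{proof}
Let $g(y)=yf'(y)-f(y)$, so that $g(0)=0$ and $g'(y)=yf''(y)$. Since $f''$ is nonnegative on $(0,c)$, nonpositive on $(c,1)$, and vanishes on no interval, $g$ strictly increases on $[0,c]$ and strictly decreases on $[c,1]$. Thus $g$ is positive on $(0,c]$ and has at most one zero in $(c,1]$, before which it is positive and after which it is negative. All claims follow from $g(y)=y\bigl(f'(y)-h(y)\bigr)=y^2h'(y)$.
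\end{proof}

Splitting a budget $M>0$ equally among $k$ variables is feasible exactly when $M\le k\le n$. Its value is $\varphi(k):=kf(M/k)=Mh(M/k)$. Regarding $k\ge M$ as real, Lemma~\ref{lem:average} shows that
\begin{equation}\label{eq:unimodal}
\varphi(k)\ \text{ increases as $k$ moves toward $M/d$ from either side.}
\end{equation}

\subsection{Integer Solutions}

Whenever $d_0$ lies in the domain of $f$, we have $d=d_0$ and the next statement is \cite[Theorem 11]{FHT}. The remaining case is discussed in the remark at the end of this section.

\begin{theorem}\label{thm:main}
Under the standing assumptions, define
\[
\def\arraystretch{1.4}
\begin{array}{c|cccc}
 & k_0 & k_1 & k_y & y\\\hline
\kA & \lfloor n-M\rfloor & \lfloor M\rfloor & n-k_0-k_1 & M-\lfloor M\rfloor\\
\kC & 0 & 0 & n & M/n\\
\kCm & \lfloor n-M/d\rfloor & 0 & \lceil M/d\rceil & M/k_y\\
\kCp & \lceil n-M/d\rceil & 0 & \lfloor M/d\rfloor & M/k_y
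\end{array}
\]
If $M\ge dn$, then $\kC$ is optimal for both \eqref{SNK} and \textup{($k$-SNK)}. If $M<dn$, then the best feasible point among $\kA$, $\kCm$, and $\kCp$ is optimal for both.
\end{theorem}

\begin{proof}
The model ($k$-SNK) is a restriction of \eqref{SNK} that contains every feasible candidate, so it suffices to treat \eqref{SNK}. If $M=0$, the only feasible vector is $\kA$. Otherwise, let $\x$ be the optimal solution from Lemma~\ref{lem:structure}.
\begin{enumerate}[(a)]
\item Suppose that $\x$ is an equal split among $k$ variables, so $M\le k\le n$. If $M\ge dn$, then $k\le n\le M/d$, and $\kC$ is at least as good as $\x$ by \eqref{eq:unimodal}. If $M<dn$, then $M/d\in[M,n]$. One of $\lfloor M/d\rfloor$ and $\lceil M/d\rceil$ lies between $k$ and $M/d$, endpoints included. The corresponding point $\kCp$ or $\kCm$ is therefore feasible, and it is at least as good as $\x$ by \eqref{eq:unimodal}.

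\item Suppose that $\x$ has exactly one fractional entry $u$, with $f'(u)\le f'(1)$. The budget constraint forces $\x$ to be $\kA$, so we need only show that $M<dn$. If not, then $d\le M/n<1$. Also $u<c<d$, because $f'$ strictly decreases on $[c,1]$. Lemma~\ref{lem:average} now gives
\[
h(u)<f'(u)\le f'(1)<h(1)<h(M/n).
\]
Hence $F(\x)=u\,h(u)+\lfloor M\rfloor\,h(1)<Mh(M/n)=\varphi(n)$, contradicting optimality.\qedhere
\end{enumerate}
\end{proof}

The theorem in~\cite{FHT} ends with an algorithmic claim that assumes a sufficiently accurate tangent point. We prove it with an explicit tolerance.

\begin{corollary}[Constant time algorithm]
After a preprocessing step that does not depend on $M$ and uses $O(\log(n/c^2)+1)$ evaluations of $f$ and $f'$, an exact optimal solution $\mathbf{k}$ can be found with a constant number of arithmetic operations, roundings, comparisons, and evaluations of $f$.
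\end{corollary}

\begin{proof}
For $y\in(c,1)$, we have $y<d$ exactly when $f'(y)>h(y)$. Bisection therefore finds $\tilde d\in[c,1]$ with $|\tilde d-d|\le c^2/n$ in $\lceil\log_2(n/c^2)\rceil$ steps. The case $M=0$ is trivial, so let $M>0$ and $m=\lfloor M/\tilde d\rfloor$. Since $|M/\tilde d-M/d|\le1$, both roundings of $M/d$ lie in $\{m-1,\dots,m+2\}$. By Theorem~\ref{thm:main}, it is enough to compare $\kA$ with the equal splits for $k\in\{m-1,m,m+1,m+2,n\}\cap[M,n]$.
\end{proof}

\begin{remark}
In~\cite{FHT}, $d_0$ is treated as a point of the domain. If $c>1/2$ and $f$ is given by a formula that extends past $1$, the tangent point may exceed $1$. It must then be replaced by $d=1$, as in Theorem~\ref{thm:main}. For example, let $f(x)=-(x-\frac45)^3$, omitting the normalizing constant, and let $n=5$ and $M=\frac{24}{5}$. The tangent point is $\frac65$. With this value in place of $d$, both $\kCm$ and $\kCp$ have $y=\frac65$ and are infeasible. The remaining candidate $\kA$ has value $-\frac{100}{3125}$, whereas the equal split among five variables has the larger value $-\frac{64}{3125}$. With $d=1$, that split is $\kCm$.
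\end{remark}

\section{Conclusion and Future Work}

The candidates of Fravel, Hildebrand, and Travis have a simple explanation. An exchange leaves only the greedy solution and the equal splits, and the best equal split has its common share next to the point of greatest average return.

Antisymmetry enters only through \eqref{eq:pair}, and only to ensure that an inequality $f'(u)\le f'(v)$ with $u<v$ persists for ordered pairs of no larger sum. It would be interesting to know which skewed sigmoid functions admit the same list of candidates, and whether a similar exchange can handle the non-uniform bounds proposed in~\cite{FHT}.

\end{document}
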